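# A short proof of the Colao-Marino theorem for non-self mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a closed, strictly convex subset of a Hilbert space $H$, and let $T:C\to H$ be an inward non-expansive mapping with a fixed point. Colao and Marino proved that a Krasnoselskii-Mann iteration with adaptively chosen coefficients $\alpha_n$ converges weakly to a fixed point of $T$, and strongly if $\sum_n(1-\alpha_n)<\infty$. We give a short, self-contained proof that makes no case distinction on the coefficients and quotes no result of fixed point theory. We also show that under these hypotheses the series always diverges, and that strict convexity cannot be replaced by convexity.

## 1 Introduction

Consider a non-expansive mapping $T:C\to H$, defined on a closed convex subset of a Hilbert space, whose set $\mathrm{Fix}(T)$ of fixed points is nonempty. The Krasnoselskii-Mann iteration is

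$$x_0\in C,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n, \tag{1}$$

with $\alpha_n\in[0,1]$. When $T(C)\subset C$ and $\sum_n\alpha_n(1-\alpha_n)=\infty$, it converges weakly to a fixed point (see Groetsch [1] and Reich [2]).

For a non-self mapping the iterates may leave $C$. Colao and Marino [3] prevent this by raising $\alpha_n$ whenever necessary, and they prove convergence when $T$ is inward and $C$ is strictly convex. Their method was later adapted to families of mappings [4], to strict pseudocontractions [5] and to multi-valued mappings [6]. The proof in [3] is the simplest one known to us and is our point of comparison; we have not examined the proofs in [4-6].

That proof has two branches. If $\sum_n(1-\alpha_n)=\infty$, it quotes a lemma of Ishikawa [7] and a convergence criterion for Fejér-monotone sequences. If the series converges, it extracts a subsequence along which the smallest admissible coefficient tends to $1$, and uses it to build a segment in $\partial C$ as a limit of points outside $C$.

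We replace both branches with one argument. If the residuals $\|x_n-Tx_n\|$ do not tend to zero, the path of the iterates has finite length, so it ends at a point that is not fixed. Near such a point the steps of the algorithm are bounded below in length, which is a contradiction. The case distinction, Ishikawa's lemma, the special subsequence and the limiting construction all disappear. We also write out the passage to weak convergence, so only basic Hilbert space facts are assumed.

Several ingredients are not new. The idea of applying strict convexity along the segment from a limit point to its image comes from [3]. Estimates (4) and (5) below are classical (see the proof of [8, Theorem 5.15]). Bounding step lengths by the decrease of a potential is familiar from Caristi's work on inward mappings [9]. The passage to weak convergence is Opial's argument [10]. Our contribution is the shorter route through these ingredients, together with Remark 1 and Example 1, which the proof does not use.

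## 2 Main result

We take $H$ to be real; in a complex space, use the real part of the inner product.

**Definition 1** A mapping $T:C\to H$ is *non-expansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$. It is *inward* if for each $x\in C$ there are $u\in C$ and $c\ge1$ with $Tx=x+c(u-x)$.

**Definition 2** A convex set is *strictly convex* if no segment of positive length lies in its boundary.

As in [3], for $x\in C$ we put

$$h(x):=\inf\{\lambda\ge0:\lambda x+(1-\lambda)Tx\in C\}. \tag{2}$$

We need three properties of $h$. The first two appear in [3] and are reproved here.

**Lemma 1** *Let $C\subset H$ be closed and convex, let $T:C\to H$, and let $x\in C$.*

(P1) *We have $h(x)\le1$, and $\lambda x+(1-\lambda)Tx\in C$ for all $\lambda\in[h(x),1]$.*

(P2) *If $T$ is inward, then $h(x)<1$.*

(P3) *If $T$ is inward and continuous, $C$ is strictly convex and $Tx\ne x$, then there is $\lambda<1$ such that $h(y)\le\lambda$ for all $y\in C$ near $x$.*

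*Proof* The set in (2) is a closed interval containing $1$, which gives (P1). With $c$ as in Definition 1, it contains $1-1/c$, which gives (P2).

In (P3), the points $\lambda x+(1-\lambda)Tx$ with $h(x)<\lambda<1$ form a segment of positive length in $C$, so one of them is interior to $C$. For that $\lambda$, continuity gives $\lambda y+(1-\lambda)Ty\in C$ for all $y\in C$ near $x$. □

We can now prove the theorem of [3] in full.

**Theorem 1** (Colao and Marino) *Let $C$ be a nonempty closed convex subset of a Hilbert space $H$. For every mapping $T:C\to H$, the algorithm*

$$\begin{cases}x_0\in C,\\ \alpha_0:=\max\{\tfrac12,h(x_0)\},\\ x_{n+1}:=\alpha_nx_n+(1-\alpha_n)Tx_n,\\ \alpha_{n+1}:=\max\{\alpha_n,h(x_{n+1})\}\end{cases} \tag{3}$$

*is well defined. Suppose in addition that*

1. *$C$ is strictly convex, and*
2. *$T$ is non-expansive and inward, with $\mathrm{Fix}(T)\neq\emptyset$.*

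*Then $\{x_n\}$ converges weakly to a fixed point of $T$. The convergence is strong if $\sum_n(1-\alpha_n)<\infty$.*

*Proof* By (P1) and induction, $\alpha_n\in[h(x_n),1]$ and $x_{n+1}\in C$, so (3) is well defined.

Assume hypotheses 1 and 2. By (P2), $\frac12\le\alpha_n<1$ for all $n$. Put $r_n:=\|x_n-Tx_n\|$, so that $\|x_{n+1}-x_n\|=(1-\alpha_n)r_n$. Non-expansiveness gives

$$r_{n+1}\le\|x_{n+1}-Tx_n\|+\|Tx_n-Tx_{n+1}\|\le\alpha_nr_n+(1-\alpha_n)r_n=r_n \tag{4}$$

and, for every $p\in\mathrm{Fix}(T)$,

$$\begin{aligned}\|x_{n+1}-p\|^2&=\alpha_n\|x_n-p\|^2+(1-\alpha_n)\|Tx_n-p\|^2-\alpha_n(1-\alpha_n)r_n^2\\&\le\|x_n-p\|^2-\tfrac12r_n\|x_{n+1}-x_n\|.\end{aligned} \tag{5}$$

*The residuals tend to zero.* By (4), $r_n$ decreases to a limit $r$. Suppose that $r>0$. Summing (5) gives $\sum_n\|x_{n+1}-x_n\|\le2\|x_0-p\|^2/r$. Hence $x_n$ converges in norm to some $x\in C$, and $\|x-Tx\|=r>0$. By (P3), there are $\lambda<1$ and $N$ with $h(x_n)\le\lambda$ for $n\ge N$. Then (3) gives $\alpha_n\le\beta:=\max\{\alpha_N,\lambda\}<1$ for all $n$. Thus $\|x_{n+1}-x_n\|\ge(1-\beta)r>0$ for all $n$, contradicting $x_n\to x$. So $r_n\to0$.

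*Convergence.* By (5), $d(p):=\lim_n\|x_n-p\|^2$ exists for each $p\in\mathrm{Fix}(T)$, and $\{x_n\}$ is bounded. Let $q$ be the weak limit of a subsequence $\{x_{n_k}\}$. Since $C$ is closed and convex, $q\in C$. For every $z\in H$,

$$\|x_{n_k}-z\|^2-\|x_{n_k}-q\|^2=\|q-z\|^2+2\langle x_{n_k}-q,\,q-z\rangle\longrightarrow\|q-z\|^2. \tag{6}$$

For $z=Tq$ the limit is at most $0$, because $\|x_n-Tq\|\le r_n+\|x_n-q\|$, $r_n\to0$ and $\{x_n\}$ is bounded. Hence every weak subsequential limit is a fixed point. If $q$ and $z$ are two such limits, then (6) gives $d(z)-d(q)=\|q-z\|^2$. Exchanging $q$ and $z$ and adding, we get $q=z$. The bounded sequence $\{x_n\}$ therefore converges weakly to a fixed point.

Finally, $\|x_{n+1}-x_n\|\le(1-\alpha_n)r_0$ by (4). If $\sum_n(1-\alpha_n)<\infty$, the sequence is therefore Cauchy, and the convergence is strong. □

**Remark 1** Under hypotheses 1 and 2 one always has $\sum_n(1-\alpha_n)=\infty$. Thus the second branch of the proof in [3], and the last assertion of Theorem 1, concern a case that never occurs.

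Indeed, the triangle inequality and non-expansiveness give $r_n-r_{n+1}\le2\|x_{n+1}-x_n\|=2(1-\alpha_n)r_n$. Since $r_n$ decreases to $0$, summation yields

$$r_N\le2r_N\sum_{n\ge N}(1-\alpha_n)\qquad\text{for every }N.$$

If the series converged, this would force $r_N=0$ for some $N$. For all $n\ge N$ we would then have $x_n=x_N$, $h(x_n)=0$ and $\alpha_n=\alpha_N<1$, so the series would diverge after all.

At the end of [3], the authors ask whether the theorem can hold for a general closed convex set, possibly under stronger assumptions on $T$. The next example shows that it fails even for an inward contraction in the plane.

**Example 1** Write $a_+:=\max\{a,0\}$ and define

$$C:=\{(a,b)\in\mathbb R^2:a\le1,\ b\ge a_+^2\},\qquad T(a,b):=\Big(\frac{a-1}{2},\ \frac{a_+^2-3a_+}{4}\Big).$$

The set $C$ is closed and convex. The components of $T$ have Lipschitz constants $\frac12$ and $\frac34$ on $C$, so $T$ is a contraction with constant $\sqrt{13}/4$. Its only fixed point is $(-1,0)$.

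Let $x=(a,b)\in C$. If $a\le0$, then $Tx\in C$. If $0<a\le1$, then

$$\frac{1}{1+a}\,x+\frac{a}{1+a}\,Tx=\Big(\frac a2,\ \frac{a^2}{4}+\frac{b-a^2}{1+a}\Big)\in C. \tag{7}$$

Hence $T$ is inward.

Now take $x=(a,a^2)$ with $0<a\le1$. By (7), the segment from $x$ to $Tx$ meets the parabola a second time at $(a/2,a^2/4)$. There it passes below the parabola and leaves $C$, so $h(x)=1/(1+a)$. Starting from $x_0=(1,1)$, algorithm (3) therefore produces

$$x_n=(2^{-n},4^{-n}),\qquad\alpha_n=\frac{1}{1+2^{-n}}.$$

The iterates converge to $(0,0)$, which is not a fixed point.

We close with a point that our argument leaves unanswered.

**Question 1** The proof that $r_n\to0$ gives no rate. Which quantitative forms of inwardness and strict convexity yield an explicit rate for algorithm (3)?
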